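\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Complexity analysis of nested Krasnoselskii-Mann and inertial algorithms under errors with cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Inexact Krasnoselskii-Mann and inertial algorithms are usually analysed under errors that are summable or conditionally unbiased. We assume only cancellation: the mean of any $b$ consecutive errors has size at most $\sigma b^{-1/q}$, for known $\sigma>0$ and $q\geq1$. Otherwise the errors may be adversarial. We propose a nested Krasnoselskii-Mann algorithm, which relaxes the iterates at every dyadic time scale. For nonexpansive operators on a Hilbert space, its complexity is optimal up to a constant if $q<2$, and up to logarithmic factors if $q\geq2$. The same device gives an inertial forward-backward algorithm for convex minimization, with inexact gradients and exact proximal steps, that is optimal up to a constant for every $q$. Let $L$ be the Lipschitz constant of the gradient, $R$ a bound on the initial distance to a minimizer, and $m=\sqrt{LR^2/\varepsilon}$. Accuracy $\varepsilon$ then takes on the order of $m+(\sigma R/\varepsilon)^qW$ gradient evaluations, where $W=m^{1-q/2}$ for $q<2$, $W=\log^2m$ for $q=2$, and $W=1$ for $q>2$. The lower bounds hold for all randomized algorithms, in infinite dimension and for small $\varepsilon$. In particular, for $q=2$ acceleration needs no probabilistic assumption, and giving up unbiasedness multiplies the noise term by a factor of exact order $\log^2m$.

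\medskip
\noindent\textbf{Key words}: Nonexpansive operator; inexact Krasnoselskii-Mann iteration; inertial forward-backward algorithm; oracle complexity; correlated errors.

\medskip
\noindent\textbf{AMS Subject Classification}: 47H09; 47H05; 90C25; 90C60.

\section{Introduction}

In what follows, $H$ is a real Hilbert space and $\Fix(T)$ is the set of fixed points of an operator $T:H\to H$. Many splitting methods for monotone inclusions and convex minimization are instances of the Krasnoselskii-Mann (KM) iteration
\begin{equation}\label{KM}
z^{k+1}=z^k+\lambda_k(Tz^k-z^k)
\end{equation}
for a nonexpansive $T$; see \cite{BC}. Two modifications of (\ref{KM}) have been studied at length. Inertia is meant to make it faster \cite{AA,Mainge}, and error terms account for inexact values of $T$ \cite{Rock,Comb,BCP}. Cui, Yang, Tang and Zhu \cite{CYTZ} combined the two in the scheme
\begin{equation}\label{iiKM}
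\left\{
\begin{aligned}
\mu^k&=z^k+\alpha_k(z^k-z^{k-1}),\\
z^{k+1}&=\mu^k+\lambda_k(T\mu^k+e^k-\mu^k).
\end{aligned}
\right.
\end{equation}
For suitable parameters, summable errors and bounded iterates, they proved weak convergence and a rate $O(k^{-1/2})$ for the best residual. They applied this to the proximal point and forward-backward algorithms. Cortild and Peypouquet \cite{CP} showed that boundedness need not be assumed. The question behind (\ref{iiKM}) is how much speed can be combined with how much error.

Without errors, the best speed is known. Suppose that the starting point is within distance $R$ of a solution. A residual $\|x-Tx\|\leq\varepsilon$ takes on the order of $R/\varepsilon$ evaluations of $T$ \cite{Lieder,PR}. Minimizing a convex function with $L$-Lipschitz gradient to accuracy $\varepsilon$ takes on the order of $\sqrt{LR^2/\varepsilon}$ gradients, and inertial algorithms attain this \cite{NY,Nes,BT}.

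With errors, there are two main theories. The deterministic one measures each error by its size, and finds that errors accumulate in accelerated methods \cite{SLB,DGN}. The stochastic one assumes that each error has mean zero given the past, and variance at most $\sigma^2$. Lan \cite{Lan} then obtained the optimal complexity
\begin{equation}\label{lan}
O\big(\sqrt{LR^2/\varepsilon}+(\sigma R/\varepsilon)^2\big)
\end{equation}
for convex minimization. For stochastic fixed point and monotone problems, see \cite{BravoC} and the near-optimal bounds in \cite{ChenLuo,Yang}.

Between these theories lie errors that cancel when they are added, but are neither small nor unbiased. Examples are correlated noise, and rounding errors that are carried over to the next evaluation. Remark 3.1 of \cite{CYTZ} points in this direction. It rewrites inertia as an error term and notes that summability asks too much of this term, whose main part telescopes when the parameters are constant. Conditions on window averages of the errors were used by Lu, Meng and De Sa \cite{LMD} to study the order of examples in stochastic gradient descent. Koloskova et al.\ \cite{Kol} analysed gradient descent under noise that is a linear transform of independent vectors. Both papers treat methods without acceleration.

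Our aim is to find the best possible speed when cancellation is all that is known. We fix $\sigma>0$ and $1\leq q<\infty$, and assume that
\begin{equation}\label{intro-E}
\Big\|\frac1b\sum_{k=j+1}^{j+b}e^k\Big\|\leq\sigma b^{-1/q}\qquad\text{for all }j\geq0,\ b\geq1,
\end{equation}
either surely or in root mean square. The value $q=2$ is the cancellation of independent noise. Put
\begin{equation}\label{W}
W_q(m)=\begin{cases}m^{1-q/2},&1\leq q<2,\\ \log^2m,&q=2,\\ 1,&q>2.\end{cases}
\end{equation}
We prove the following, with constants that depend only on $q$.

\smallskip
\noindent (1) \emph{Fixed points.} Let $m=R/\varepsilon\geq300$. A residual $\varepsilon$ requires at least a constant times
\[
m+(\sigma/\varepsilon)^qW_q(m)
\]
evaluations of $T$ in the worst case. A nested KM algorithm attains this order for $q<2$. For $q\geq2$ it attains it up to a factor $(\log m)^{1+q/2}$ in the second term (Theorems \ref{thm-upper} and \ref{thm-lower}).

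\smallskip
\noindent (2) \emph{Convex minimization.} Let $m=\sqrt{LR^2/\varepsilon}\geq10$. For every $q$, the worst-case number of gradient evaluations is of exact order
\[
m+(\sigma R/\varepsilon)^qW_q(m).
\]
It is attained by a nested inertial forward-backward algorithm, which allows a nonsmooth term with an exactly computed proximity operator (Theorems \ref{thm-FB} and \ref{thm-exact}).

\smallskip
The algorithms use the values of $q,\sigma,R,\varepsilon$ and, in (2), of $L$. The lower bounds assume that $H$ is infinite-dimensional and that the problem is accessed only through the inexact values of $T$ or of the gradient. They hold for randomized algorithms. For $q=2$, result (2) says that (\ref{lan}) survives for adversarial errors with a factor $\log^2m$ in the second term, and that no algorithm avoids this factor.

The algorithms apply a slight KM relaxation to each dyadic block of iterations. Relaxing a block of iterations is the Lookahead device of \cite{Look}, and a nested version appears in \cite{PB}. Our observation is that the decrease produced by each relaxation absorbs the errors at the corresponding time scale. The dyadic decomposition of the errors is that of the Rademacher-Menshov inequality \cite{KS}. Increasing a regularization parameter to obtain a small residual follows \cite{AZ,Foster,ChenLuo}. The lower bounds start from the classical chain examples \cite{NY,Nes,PR}. We use the errors to delay the information in a chain, and we superpose chains of all dyadic lengths with a common minimizer.

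Section 2 fixes the error model and gives two lemmas. Section 3 contains the nested KM algorithm, its complexity and the lower bound constructions. Section 4 treats monotone inclusions and convex minimization. Section 5 lists what remains open.

\section{Preliminaries}

An operator $T:H\to H$ is nonexpansive if it is $1$-Lipschitz. An operator $B:H\to H$ is $\beta$-inverse strongly monotone if $\langle Bx-By,x-y\rangle\geq\beta\|Bx-By\|^2$ for all $x,y$. We use the following facts from \cite{BC}.
\begin{itemize}
\item $T$ is nonexpansive if and only if $\Id-T$ is $\frac12$-inverse strongly monotone.
\item If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then $\nabla f$ is $\frac1L$-inverse strongly monotone.
\item The resolvent $J_{\rho A}=(\Id+\rho A)^{-1}$ of a maximally monotone $A$ is nonexpansive on $H$. For a proper lower semicontinuous convex $g$ we write $\prox_{\rho g}=J_{\rho\partial g}$.
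\end{itemize}

For a random vector $X$, let $\|X\|_2=(\E\|X\|^2)^{1/2}$. An interval is a finite set of consecutive integers, and for a sequence $\xi$ we write $\xi(I)=\sum_{k\in I}\xi^k$. The symbols $C_q,c_q$ denote positive constants that depend only on $q$ and may change from line to line.

\begin{definition}
An \emph{oracle} for an operator $G:H\to H$ answers the $k$-th query $x^k$ with $Gx^k+e^k$. An \emph{algorithm} chooses each query, and finally an output $\hat x$, as a measurable function of the previous answers and of its own random seed.
\end{definition}

\begin{definition}
Let $\sigma>0$ and $1\leq q<\infty$. The errors satisfy condition $(E_q)$ if
\[
\|e(I)\|_2\leq\sigma|I|^{1-1/q}\qquad\text{for every interval $I$ of calls.}
\]
They satisfy $(E_q)$ \emph{surely} if $\|e(I)\|\leq\sigma|I|^{1-1/q}$ for every $I$ and every outcome.
\end{definition}

The errors may depend on the problem, on the queries and on each other. Our upper bounds assume only $(E_q)$, while the errors in our lower bounds satisfy $(E_q)$ surely.

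\begin{remark}
Condition $(E_2)$ holds if $\|e^k\|_2\leq\sigma$ and $\E\langle e^j,e^k\rangle=0$ for $j\neq k$. This covers conditionally unbiased noise, and also deterministic orthogonal errors. Condition $(E_1)$ holds if $\sum_k\|e^k\|\leq\sigma$, or if $e^k=r^k-r^{k-1}$ with $\|r^k\|\leq\sigma/2$. For $q>2$, condition $(E_q)$ holds for some $\sigma$ if $|\E\langle e^j,e^k\rangle|=O((1+|j-k|)^{-2/q})$.
\end{remark}

Our algorithms query each point $b$ times in a row and average the answers. We write $\bar e^k$ for the error of the $k$-th average. Under $(E_q)$,
\begin{equation}\label{batch}
\|\bar e(I)\|_2\leq\sigma b^{-1/q}|I|^{1-1/q}.
\end{equation}

Let $n=2^J$. For $0\leq l\leq J$, let $\mathcal D_l$ be the partition of $\{0,\dots,n-1\}$ into intervals of length $2^l$. We call these intervals dyadic. Define
\begin{equation}\label{theta}
\Phi(n)=\sum_{l=0}^J2^{l(1/q-1/2)},\qquad
\theta_l=\frac{2^{(J-l)(1/q-1/2)}}{2\Phi(n)},\qquad
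\|\xi\|_*^2=\sum_{l=0}^J\frac1{\theta_l}\sum_{I\in\mathcal D_l}\|\xi(I)\|^2 .
\end{equation}
Then $\sum_l\theta_l=\frac12$, and $\Phi(n)^q\leq C_qW_q(n)$ for $n\geq2$.

\begin{lemma}\label{lem-norm}
If $\|\xi(I)\|_2\leq\delta|I|^{1-1/q}$ for all dyadic $I$, then $\E\|\xi\|_*^2\leq2\delta^2n^{2-2/q}\Phi(n)^2$.
\end{lemma}

\begin{proof}
Level $l$ contributes at most
\[
\theta_l^{-1}2^{J-l}\delta^22^{l(2-2/q)}=2\delta^2n^{2-2/q}\Phi(n)\,2^{(J-l)(1/q-1/2)}.
\]
Summing over $l$ gives the claim.
\end{proof}

\begin{lemma}\label{lem-res}
Let $T$ be nonexpansive, $Q=\Id-T$, $\gamma>0$ and $x\in H$. There is a unique $z'$ with $Qz'+\gamma(z'-x)=0$, and
\[
\|Qz'\|^2\leq\|Qz\|^2+\gamma^2\|x-z\|^2\qquad\text{for all }z\in H.
\]
\end{lemma}

\begin{proof}
The point $z'$ is the fixed point of the contraction $(T(\cdot)+\gamma x)/(1+\gamma)$. Put $r=Qz$, $r'=Qz'$ and $u=\gamma(x-z)$. Then $u-r'=\gamma(z'-z)$, so $\langle r'-r,u-r'\rangle\geq0$ by monotonicity. Hence
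\[
\|r'\|^2\leq\langle r',r+u\rangle-\langle r,u\rangle\leq\tfrac12\|r'\|^2+\tfrac12\|r\|^2+\tfrac12\|u\|^2.\qedhere
\]
\end{proof}

\section{An inexact nested Krasnoselskii-Mann algorithm}

We first describe the nested relaxation. Let $n=2^J$, and suppose that step $k\in\{0,\dots,n-1\}$ of some method turns a point $v^k$ into a point $w^k$. Let $2^\nu$ be the largest power of two that divides $k+1$. Instead of taking $v^{k+1}=w^k$, we set
\begin{equation}\label{nest}
\left\{
\begin{aligned}
y_0^k&=w^k,\\
y_{l+1}^k&=y_l^k-\theta_l\big(y_l^k-v^{k+1-2^l}\big),\qquad l=0,\dots,\nu,\\
v^{k+1}&=y_{\nu+1}^k .
\end{aligned}
\right.
\end{equation}
Thus, whenever a dyadic block of steps ends, we perform a KM relaxation between the input and the output of that block. Each relaxation can also be read as an inertial step with a negative coefficient and a dyadic lag. The rule stores $O(\log n)$ vectors and performs fewer than $2n$ relaxations in total.

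The next lemma is the basis of all our upper bounds.

\begin{lemma}\label{lem-key}
Let $v^k,w^k$ satisfy (\ref{nest}). Suppose that $z\in H$, $\xi^k\in H$ and $d_k\in\R$ satisfy
\begin{equation}\label{onestep}
\|w^k-z\|^2\leq\|v^k-z\|^2-d_k+2\langle\xi^k,v^k-z\rangle+2\|\xi^k\|^2,\qquad0\leq k<n.
\end{equation}
Then
\[
\sum_{k=0}^{n-1}d_k\leq3\|v^0-z\|^2+2\|\xi\|_*^2 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda_l=\prod_{i<l}(1-\theta_i)$, so that $\frac12\leq\Lambda_l\leq1$. For $I=\{s,\dots,k\}\in\mathcal D_l$ put
\[
P_I=\sum_{j\in I}\big(2\|\xi^j\|^2-d_j\big)+2\langle\xi(I),v^s-z\rangle+\sum_{i<l}\frac1{\theta_i}\sum_{I'\in\mathcal D_i,\ I'\subset I}\|\xi(I')\|^2 .
\]
We prove by induction on $l$ that
\begin{equation}\label{ind}
\|y_l^k-z\|^2\leq\|v^s-z\|^2+\Lambda_lP_I .
\end{equation}
For $l=0$ this is (\ref{onestep}). Suppose that it holds at level $l<J$. Since $y_{l+1}^k=\theta_lv^s+(1-\theta_l)y_l^k$, we have
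\begin{align}
\|y_{l+1}^k-z\|^2&=\theta_l\|v^s-z\|^2+(1-\theta_l)\|y_l^k-z\|^2-\theta_l(1-\theta_l)\|y_l^k-v^s\|^2\nonumber\\
&\leq\|v^s-z\|^2+\Lambda_{l+1}P_I-\theta_l\|y_{l+1}^k-v^s\|^2\label{relaxed}
\end{align}
for every $I=\{s,\dots,k\}\in\mathcal D_l$.

Now let $I\in\mathcal D_{l+1}$ have halves $I_1=\{s,\dots,t-1\}$ and $I_2=\{t,\dots,k\}$. The integer $t$ is an odd multiple of $2^l$, so $y_{l+1}^{t-1}=v^t$. Adding (\ref{relaxed}) for $I_1$ and $I_2$, and using $\Lambda_{l+1}\leq1$, we get
\[
\|y_{l+1}^k-z\|^2\leq\|v^s-z\|^2+\Lambda_{l+1}\big(P_{I_1}+P_{I_2}-\theta_l\|v^t-v^s\|^2\big).
\]
By the definition of $P_I$,
\[
P_{I_1}+P_{I_2}-P_I\leq2\langle\xi(I_2),v^t-v^s\rangle-\theta_l^{-1}\|\xi(I_2)\|^2\leq\theta_l\|v^t-v^s\|^2 .
\]
This proves (\ref{ind}) at level $l+1$.

For $I=\{0,\dots,n-1\}$, inequality (\ref{ind}) gives $-P_I\leq2\|v^0-z\|^2$. Moreover,
\[
2\langle\xi(I),v^0-z\rangle\leq\|v^0-z\|^2+\theta_J^{-1}\|\xi(I)\|^2.
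\]
Therefore $\sum_kd_k\leq3\|v^0-z\|^2+\|\xi\|_*^2+2\sum_k\|\xi^k\|^2$. The last term is at most $\|\xi\|_*^2$, because $\theta_0\leq\frac12$.
\end{proof}

We now define one \emph{round} of the algorithm. Its data are an anchor $x\in H$, a number $\gamma\in\{1,\frac12,\frac14,\dots\}$, a batch size $b$ and a starting point $v^0$. With $n=128/\gamma$, it computes
\begin{equation}\label{round}
\left\{
\begin{aligned}
&w^k=v^k+\tfrac14\big(Tv^k+\bar e^k-v^k+\gamma(x-v^k)\big),\\
&v^{k+1}\text{ is given by (\ref{nest})},
\end{aligned}
\right.\qquad0\leq k<n,
\end{equation}
and returns $\bar v=\frac1n\sum_{k<n}v^k$. It makes $nb$ calls.

\begin{theorem}\label{thm-round}
Let $T:H\to H$ be nonexpansive, let $Q=\Id-T$, and let $z$ solve $Qz+\gamma(z-x)=0$. The points $x$ and $v^0$ may be random.

\noindent\emph{(i)} For arbitrary errors, $\|\bar v-z\|^2\leq\frac18\|v^0-z\|^2+\frac1{256}\|\bar e\|_*^2$.

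\noindent\emph{(ii)} Assume $(E_q)$, let $s>0$, and take
\begin{equation}\label{bsize}
b=\big\lceil n^{-1}(16\sigma\Phi(n)/s)^q\big\rceil .
\end{equation}
If $\gamma\|v^0-z\|_2\leq2s$, then $\gamma\|\bar v-z\|_2\leq s$.
\end{theorem}

\begin{proof}
(i) Put $u=v^k-z$, $r=Qv^k-Qz$ and $\xi^k=\bar e^k/4$. Then $w^k-z=u-\frac14(r+\gamma u)+\xi^k$. Since $\langle r,u\rangle\geq\frac12\|r\|^2$ and $\gamma\leq1$,
\begin{align*}
\|w^k-z\|^2&\leq\|u\|^2-\tfrac14\|r\|^2-\tfrac\gamma2\|u\|^2+2\langle\xi^k,u\rangle+2\|\xi^k\|^2+\tfrac18\|r+\gamma u\|^2\\
&\leq\|u\|^2-\tfrac\gamma4\|u\|^2+2\langle\xi^k,u\rangle+2\|\xi^k\|^2 .
\end{align*}
Lemma \ref{lem-key} and convexity give
\[
32\|\bar v-z\|^2\leq\frac\gamma4\sum_{k<n}\|v^k-z\|^2\leq3\|v^0-z\|^2+\tfrac18\|\bar e\|_*^2 .
\]

(ii) By (\ref{batch}) and Lemma \ref{lem-norm}, $\E\|\bar e\|_*^2\leq2\sigma^2n^2\Phi(n)^2(nb)^{-2/q}$. Since $\gamma n=128$, part (i) yields
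\[
\gamma^2\|\bar v-z\|_2^2\leq\tfrac12s^2+128\,\sigma^2\Phi(n)^2(nb)^{-2/q}\leq s^2 .\qedhere
\]
\end{proof}

The full algorithm is as follows. Given a starting point $x_0$ and $R,\varepsilon>0$, put $m=R/\varepsilon$ and choose the integer $S$ with $4m\leq2^S<8m$. For $j=0,\dots,S$, stage $j$ consists of $K_j$ rounds with anchor $x_j$ and $\gamma=\gamma_j=2^{j-S}$. The first round starts at $x_j$, and each later round starts at the output of the previous one. Round $i\in\{1,\dots,K_j\}$ uses the batch size (\ref{bsize}) with $s=2^{-i-1}\varepsilon$. The output of the last round is $x_{j+1}$, and the algorithm returns $\hat x=x_{S+1}$.

The numbers of rounds are
\begin{equation}\label{Kj}
K_j=\begin{cases}K+\lceil\kappa j\rceil,&q<2,\\[2pt] 3+\min\{j,\lceil\frac12\log_2(S+1)\rceil\},&q\geq2.\end{cases}
\end{equation}
In the first case, $\kappa=\frac12(\frac1q-\frac12)$ and $K$ is the least integer with $4^{-K}\sum_{j\geq0}4^{-\kappa j}\leq\frac18$. In both cases $\sum_{j=0}^S4^{-K_j}\leq\frac18$.

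\begin{theorem}\label{thm-upper}
Let $T:H\to H$ be nonexpansive, with a fixed point within distance $R$ of $x_0$. Let $m=R/\varepsilon\geq10$, and assume $(E_q)$. Then $\|\hat x-T\hat x\|_2\leq\varepsilon$, and the number of calls is at most
\begin{equation}\label{cost}
\begin{cases}
C_q\big(m+(\sigma/\varepsilon)^qW_q(m)\big),&q<2,\\[2pt]
C_q\big(m+(\sigma/\varepsilon)^qW_q(m)(\log m)^{1+q/2}\big),&q\geq2.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $z_j$ solve $Qz_j+\gamma_j(z_j-x_j)=0$. We show by induction that
\begin{equation}\label{stage}
\|Qz_j\|_2^2\leq\frac{\varepsilon^2}{16}+\varepsilon^2\sum_{i<j}4^{-K_i}\leq\frac{\varepsilon^2}4 .
\end{equation}
Lemma \ref{lem-res}, applied with a fixed point $z$, gives $\|Qz_0\|\leq\gamma_0R\leq\varepsilon/4$. Suppose that (\ref{stage}) holds for $j$. Then $\gamma_j\|x_j-z_j\|_2=\|Qz_j\|_2\leq\varepsilon/2$. Applying Theorem \ref{thm-round}(ii) to the $K_j$ rounds of stage $j$, we obtain
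\begin{equation}\label{stage2}
\gamma_j\|x_{j+1}-z_j\|_2\leq2^{-K_j-1}\varepsilon .
\end{equation}
For $j<S$, Lemma \ref{lem-res} with $z=z_j$ gives $\|Qz_{j+1}\|_2^2\leq\|Qz_j\|_2^2+4^{-K_j}\varepsilon^2$. This proves (\ref{stage}). Since $Q$ is $2$-Lipschitz and $\gamma_S=1$, (\ref{stage}) and (\ref{stage2}) give $\|Q\hat x\|_2\leq\varepsilon/2+2^{-K_S}\varepsilon\leq\varepsilon$.

A round makes at most $n+(16\sigma\Phi(n)/s)^q$ calls. In stage $j$ we have $n=n_j=2^{7+S-j}$, and the second terms form a geometric sum. The total is therefore at most
\[
\sum_{j=0}^SK_jn_j+2\Big(\frac{32\sigma}\varepsilon\Big)^q\sum_{j=0}^S\big(2^{K_j}\Phi(n_j)\big)^q .
\]
The first sum is at most $C_qm$, because $K_j\leq C_q(1+j)$. If $q<2$, then $2^{K_j}\Phi(n_j)\leq C_q2^{2\kappa S-\kappa j}$, so the last sum is at most $C_qm^{2\kappa q}=C_qm^{1-q/2}$. If $q\geq2$, each of its $S+1$ terms is at most $C_qS^{q/2}W_q(m)$.
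\end{proof}

We turn to lower bounds, taking the origin as the starting point. In the classical chain examples, each call reveals one new direction. An inexact oracle can withhold that direction for a while and return the withheld amounts later, so that its errors cancel. The next lemma does this for several chains at once, each with its own delay.

\begin{lemma}\label{lem-oracle}
Let $H$ be infinite-dimensional, let $n\geq2$ be even, and let $\tau\geq1$ be an integer. Let $G=G_1+\dots+G_p$, where each $G_j:\R^n\to\R^n$ is Lipschitz. Suppose that there are integers $s_j\geq1$ and numbers $a_j\geq0$ with the following property. If $1\leq i\leq n$ and $y$ vanishes on the coordinates $\geq i$, then $G_j(y)$ vanishes on the coordinates $\geq i+s_j$, and its restriction to the coordinates $\geq i$ has norm at most $a_j$. Assume one of the conditions

\noindent\emph{(a)} $4\sum_ja_j\min\{t,s_j\tau\}\leq\sigma t^{1-1/q}$ for all integers $t\geq1$;

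\noindent\emph{(b)} $p=s_1=\tau=1$.

Let $\delta>0$, and consider an algorithm that makes at most $n\tau/2$ calls. Then there are a linear isometry $U:\R^n\to H$ and an oracle for $UGU^*$, with errors that satisfy $(E_q)$ surely, such that with probability at least $\frac34$ the last $n/2$ coordinates of $U^*\hat x$ lie in $[-\delta,\delta]$.
\end{lemma}

\begin{proof}
We may assume that exactly $n\tau/2$ calls are made. We may also decrease $\delta$ so that $n\tau\,\mathrm{Lip}(G)\,\delta\sqrt n\leq\sigma/2$. The columns $u_1,\dots,u_n$ of $U$ will be distinct members of a fixed orthonormal sequence. By Bessel's inequality, the inner products of any random vector with this sequence tend to zero almost surely. Hence, given finitely many random vectors, there is an unused member whose inner products with all of them lie in $[-\delta,\delta]$ with probability at least $1-\frac1{4n}$. We call such a member \emph{nearly orthogonal} to these vectors. Its choice depends only on their laws.

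Assume (a). We first run the algorithm against simulated answers. Phase $i$ consists of the calls $(i-1)\tau<k\leq i\tau$, and $u_1,\dots,u_{i-1}$ have been chosen when it begins. For a query $x^k$ in phase $i$, put
\[
y^k=(\langle x^k,u_1\rangle,\dots,\langle x^k,u_{i-1}\rangle,0,\dots,0).
\]
Let $h_j^k\in\R^n$ be the restriction of $G_j(y^k)$ to the coordinates $\geq i$, and let $h_j^k=0$ for $k\leq0$. The simulated answer is
\begin{equation}\label{answer}
U\sum_{j=1}^p\big(G_j(y^k)-h_j^k+h_j^{k-s_j\tau}\big).
\end{equation}
The vector $h_j^{k-s_j\tau}$ is zero or comes from phase $i-s_j$, so it vanishes on the coordinates $\geq i$. Thus (\ref{answer}) involves only $u_1,\dots,u_{i-1}$. After phase $i$, choose $u_i$ nearly orthogonal to all queries made so far. After phase $n/2$, choose the remaining columns nearly orthogonal to all queries and to $\hat x$. With probability at least $\frac34$, the output has the required property and every query satisfies
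\begin{equation}\label{good}
\|U^*x^k-y^k\|\leq\delta\sqrt n .
\end{equation}

Now $U$ is fixed. The actual oracle answers with (\ref{answer}) until a query violates (\ref{good}), and answers exactly from that query on. On the event just described, the actual run coincides with the simulated one. Before the first violation, the error is
\[
e^k=U\sum_j\big(h_j^{k-s_j\tau}-h_j^k\big)+U\big(G(y^k)-G(U^*x^k)\big),
\]
and afterwards it is zero. The sum of $h_j^{k-s_j\tau}-h_j^k$ over at most $t$ consecutive calls telescopes to at most $2\min\{t,s_j\tau\}$ terms of norm at most $a_j$. Hence, for $|I|=t$,
\[
\|e(I)\|\leq2\sum_ja_j\min\{t,s_j\tau\}+\sigma/2\leq\sigma t^{1-1/q}.
\]

Under (b), choose $u_k$ after the $k$-th query but before answering it. Replace (\ref{answer}) by $UG(y^k)$, which involves only $u_1,\dots,u_k$. The rest of the argument is unchanged, and now $\|e(I)\|\leq\sigma/2$.
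\end{proof}

\begin{lemma}\label{lem-hard}
Let $H$ be infinite-dimensional, let $L,R,\varepsilon>0$, and let $m=\sqrt{LR^2/\varepsilon}\geq10$. Consider an algorithm that makes at most
\[
c_q\big(m+(\sigma R/\varepsilon)^qW_q(m)\big)
\]
calls, where $c_q$ is sufficiently small. Then there are a convex $f:H\to\R$, with $L$-Lipschitz gradient and a minimizer of norm $R$, and an oracle for $\nabla f$, with errors that satisfy $(E_q)$ surely, such that $f(\hat x)-\min f\geq2\varepsilon$ with probability at least $\frac34$.
\end{lemma}

\begin{proof}
\emph{The function.} Choose $n=2^J$ with $m/10<n\leq m/5$, so that $J\geq1$. Let $\psi(t)=t^2/2$ for $|t|\leq1$ and $\psi(t)=|t|-\frac12$ otherwise. Let $M$ range over $2,4,\dots,n$, and let $\omega_M\geq0$ be weights with sum $1$, to be chosen below. For a given $M$, split the coordinates into $M$ consecutive blocks of length $\ell=n/M$. For $y\in\R^n$, let $Y_r$ be $\ell^{-1/2}$ times the sum of the coordinates in block $r$, and put $Y_0=R/\sqrt M$. Define
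\[
\varphi_M(y)=\frac{6\omega_M\varepsilon}M\sum_{r=1}^M\psi\Big(\frac{M^{3/2}}R(Y_{r-1}-Y_r)\Big),\qquad\varphi=\sum_M\varphi_M .
\]
The function $\varphi$ is convex, nonnegative and Lipschitz. It vanishes at $\frac R{\sqrt n}(1,\dots,1)$, because there $Y_r=R/\sqrt M$ for all $r$ and $M$.

The numbers $Y_1,\dots,Y_M$ are inner products of $y$ with orthonormal vectors, and the difference operator has norm at most $2$. So $\nabla\varphi_M$ has Lipschitz constant at most $24\omega_M\varepsilon M^2/R^2$, and that of $\nabla\varphi$ is at most $24\varepsilon n^2/R^2\leq L$.

If the last $n/2$ coordinates of $y$ vanish, then $Y_M=0$ for every $M$. The arguments of $\psi$ in $\varphi_M$ then have mean $1$, and Jensen's inequality gives $\varphi_M(y)\geq3\omega_M\varepsilon$. Thus $\varphi(y)\geq3\varepsilon$. Since $\varphi$ is Lipschitz, there is $\delta>0$ such that $\varphi(y)\geq2\varepsilon$ whenever these coordinates lie in $[-\delta,\delta]$. It therefore suffices to apply Lemma \ref{lem-oracle} to the maps $\nabla\varphi_M$ with $\omega_M>0$, and to take $f=\varphi\circ U^*$.

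\emph{The hypotheses of Lemma \ref{lem-oracle}.} Let $y$ vanish on the coordinates $\geq i$, and put $r=\lceil(i-1)/\ell\rceil$. Then $Y_{r'}=0$ for $r'>r$, so $\nabla\varphi_M(y)$ vanishes beyond block $r+1$. Its restriction to the coordinates $\geq i$ lies in blocks $r$ and $r+1$, and at most three nonzero terms $\psi'$ contribute to it. Since $|\psi'|\leq1$, we can take
\[
s_M=2\ell-1,\qquad a_M=18\,\omega_M\varepsilon\sqrt M/R .
\]
With $P=2n\tau$, condition (a) follows from
\begin{equation}\label{cond}
\frac{72\varepsilon}R\sum_M\omega_M\sqrt M\min\{t,P/M\}\leq\sigma t^{1-1/q}\qquad\text{for all }t\geq1 .
\end{equation}

If $q\neq2$, put all the weight on one value of $M$, namely $M=n$ for $q<2$ and $M=2$ for $q>2$. Since $\min\{t,P/M\}\leq t^{1-1/q}(P/M)^{1/q}$, inequality (\ref{cond}) holds when
\[
P\leq\Big(\frac{\sigma R}{72\varepsilon}\Big)^qM^{1-q/2}.
\]
If $q=2$, take $\omega_M=1/J$ for all $M$. Summing two geometric series gives
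\[
\sum_M\sqrt M\min\{t,P/M\}=\sqrt{tP}\sum_M\min\Big\{\sqrt{\tfrac{Mt}P},\sqrt{\tfrac P{Mt}}\Big\}\leq\frac{2\sqrt{tP}}{1-2^{-1/2}}\leq7\sqrt{tP}.
\]
So (\ref{cond}) holds when $P\leq(\sigma RJ/(504\varepsilon))^2$.

In all cases, (a) holds whenever $2n\tau\leq X$, where $X=c_q'(\sigma R/\varepsilon)^qW_q(m)$ and $c_q'>0$ depends only on $q$. If $X\geq2n$, take $\tau=\lfloor X/(2n)\rfloor$. If $X<2n$, take $\omega_n=1$ instead and use (b), noting that $s_n=1$. Either way $n\tau/2\geq\max\{n/2,X/8\}$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm-lower}
Let $H$ be infinite-dimensional, and let $m=R/\varepsilon\geq300$. Consider an algorithm that makes at most
\[
c_q\big(m+(\sigma/\varepsilon)^qW_q(m)\big)
\]
calls, where $c_q$ is sufficiently small. Then there are a nonexpansive $T:H\to H$, with a fixed point of norm $R$, and an oracle for $T$, with errors that satisfy $(E_q)$ surely, such that $\|\hat x-T\hat x\|\geq2\varepsilon$ with probability at least $\frac34$.
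\end{theorem}

\begin{proof}
Choose an even $n$ with $m/6\leq n\leq m/3$. Put $a=R/\sqrt n$, let $\pi$ be the projection of $\R$ onto $[0,a]$, and define
\[
G(y)=(a,\pi(y_1),\dots,\pi(y_{n-1})).
\]
This map is nonexpansive and fixes $(a,\dots,a)$, which has norm $R$. With $y_0=a$ we have $|y_i-a|\leq|y_i-G(y)_i|+|y_{i-1}-a|$ for every $i$. Hence $|y_n-a|\leq\sqrt n\,\|y-G(y)\|$. For $T=UGU^*$ and $y=U^*\hat x$, the bound $|y_n|\leq a/3$ therefore implies
\[
\|\hat x-T\hat x\|\geq\|y-G(y)\|\geq\frac{2R}{3n}\geq2\varepsilon .
\]
Apply Lemma \ref{lem-oracle} with $p=s_1=1$, $a_1=a$ and $\tau=\max\{1,\lfloor(\sigma/(4a))^q\rfloor\}$. Condition (a) holds if $\sigma\geq4a$, and (b) holds otherwise. Since
\[
n\tau/2\geq c_q\big(m+(\sigma/\varepsilon)^qm^{1-q/2}\big),
\]
this proves the theorem for $q<2$. It also covers, for every $q$, the algorithms that make at most $c_qm$ calls.

It remains to treat $q\geq2$ and at most $c_q(\sigma/\varepsilon)^qW_q(m)$ calls. Let $D(x)=\max\{\|x\|-R,0\}$. Given a convex $f$ with $1$-Lipschitz gradient and a minimizer $z^*$ of norm $R$, put
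\[
\tilde f=f+\frac{6\varepsilon}RD^2,\qquad T=\Id-\nabla\tilde f .
\]
The function $\tilde f$ is convex, and its gradient has Lipschitz constant at most $1+12/m\leq2$. So $T$ is nonexpansive, and $z^*\in\Fix(T)$. As $D$ is known, an oracle for $\nabla f$ with errors $e^k$ provides an oracle for $T$ with errors $-e^k$. We may thus regard the algorithm as one that queries $\nabla f$.

Apply Lemma \ref{lem-hard} with $L=1$ and accuracy $3R\varepsilon$. This is possible because $\sqrt{m/3}\geq10$, and $W_q(\sqrt{m/3})\geq c_qW_q(m)$ for $q\geq2$. With probability at least $\frac34$ we obtain, for $t=D(\hat x)/R$,
\[
6R\varepsilon(1+t^2)\leq\tilde f(\hat x)-\tilde f(z^*)\leq\|\nabla\tilde f(\hat x)\|\,\|\hat x-z^*\|\leq\|\hat x-T\hat x\|\,R(2+t).
\]
Since $3(1+t^2)\geq2+t$, the residual is at least $2\varepsilon$.
\end{proof}

\begin{remark}
Theorems \ref{thm-upper} and \ref{thm-lower} match for $q<2$. For $q\geq2$ their second terms differ by the factor $(\log m)^{1+q/2}$, and we have not closed this gap. For $q=2$, the complexity lies between constant multiples of $m+(\sigma/\varepsilon)^2\log^2m$ and $m+(\sigma/\varepsilon)^2\log^4m$.
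\end{remark}

\section{Applications}

We begin with the monotone inclusion
\begin{equation}\label{incl}
\text{find }p\in H\text{ such that }0\in Ap+Bp,
\end{equation}
where $A$ is maximally monotone and $B$ is $\beta$-inverse strongly monotone. If $B=0$ and the resolvent is evaluated with errors that satisfy $(E_q)$, then Theorem \ref{thm-upper} applies directly to $T=J_{\rho A}$. This gives a nested proximal point algorithm. Errors in $B$ need more care, since they may stop cancelling once they pass through the resolvent. We avoid this by taking the backward step first.

\begin{corollary}
Let $p^*$ solve (\ref{incl}), let $0<\rho\leq2\beta$, and suppose that $\|x_0-(p^*-\rho Bp^*)\|\leq R$. Let $m=R/(\rho\varepsilon)\geq10$. Assume that $J_{\rho A}$ is evaluated exactly and that $B$ is evaluated with errors that satisfy $(E_q)$. Run the algorithm of Section 3 on $T=(\Id-\rho B)J_{\rho A}$, with accuracy $\rho\varepsilon$ and error constant $\rho\sigma$. Then the number of calls is at most (\ref{cost}), and for $\hat p=J_{\rho A}\hat x$ there is $u\in A\hat p+B\hat p$ with $\|u\|_2\leq\varepsilon$.
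\end{corollary}

\begin{proof}
The operator $T$ is nonexpansive and fixes $p^*-\rho Bp^*$. An error $e^k$ in $B$ is an error $-\rho e^k$ in $T$. Finally,
\[
u=\frac{\hat x-T\hat x}\rho=\frac{\hat x-\hat p}\rho+B\hat p\in A\hat p+B\hat p,
\]
and Theorem \ref{thm-upper} gives $\|u\|_2\leq\varepsilon$.
\end{proof}

Next we consider the convex minimization problem
\begin{equation}\label{min}
\min_{x\in H}F(x)=f(x)+g(x).
\end{equation}
Here $f:H\to\R$ is convex with $L$-Lipschitz gradient, and $g$ is proper, lower semicontinuous and convex. The gradient is given by an oracle, and $\prox_{\rho g}$ is computed exactly. Let $n=2^J$, $\rho=1/(2L)$, $t_k=(k+2)/2$ and $v^0=z^0$. With batch size $b$, the nested inertial forward-backward algorithm is
\begin{equation}\label{FB}
\left\{
\begin{aligned}
&\mu^k=z^k+t_k^{-1}(v^k-z^k),\\
&z^{k+1}=\prox_{\rho g}\big(\mu^k-\rho(\nabla f(\mu^k)+\bar e^k)\big),\\
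&w^k=z^k+t_k(z^{k+1}-z^k),\\
&v^{k+1}\text{ is given by (\ref{nest})},
\end{aligned}
\right.\qquad0\leq k<n .
\end{equation}
It makes $N=nb$ calls and returns the last iterate $z^n$. If the last line is replaced by $v^{k+1}=w^k$, then $\mu^k=z^k+\frac{k-1}{k+2}(z^k-z^{k-1})$ for $k\geq1$, and we recover a standard form of FISTA \cite{BT}.

\begin{theorem}\label{thm-FB}
Let $z^*$ solve (\ref{min}), with $\|z^0-z^*\|\leq R$, and let $z^n$ be generated by (\ref{FB}).

\noindent\emph{(i)} For arbitrary errors, with $\xi^k=-\rho t_k\bar e^k$,
\[
F(z^n)-F(z^*)\leq\frac{4L}{(n+1)^2}\big(3R^2+2\|\xi\|_*^2\big).
\]

\noindent\emph{(ii)} Under $(E_q)$,
\begin{equation}\label{rate}
\E F(z^n)-F(z^*)\leq\frac{12LR^2}{n^2}+\frac{\sigma^2n^2\Phi(n)^2}{LN^{2/q}} .
\end{equation}
\end{theorem}

\begin{proof}
(i) The vector $\rho^{-1}(\mu^k-z^{k+1})-\nabla f(\mu^k)-\bar e^k$ belongs to $\partial g(z^{k+1})$. By the convexity and smoothness of $f$,
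\[
f(z^{k+1})-f(y)\leq\langle\nabla f(\mu^k),z^{k+1}-y\rangle+\tfrac L2\|z^{k+1}-\mu^k\|^2 .
\]
Hence, for all $y$ in the domain of $g$,
\begin{equation}\label{proxineq}
\rho\big(F(z^{k+1})-F(y)\big)\leq\langle\mu^k-z^{k+1}-\rho\bar e^k,z^{k+1}-y\rangle+\tfrac14\|z^{k+1}-\mu^k\|^2 .
\end{equation}
Take $y=z^k+t_k^{-1}(z^*-z^k)$, and put $d_k=2\rho t_k^2(F(z^{k+1})-F(y))$. We have
\[
t_k(\mu^k-z^{k+1})=v^k-w^k,\qquad t_k(z^{k+1}-y)=w^k-z^* .
\]
Multiplying (\ref{proxineq}) by $2t_k^2$ gives
\begin{align*}
d_k&\leq2\langle v^k-w^k+\xi^k,w^k-z^*\rangle+\tfrac12\|v^k-w^k\|^2\\
&=\|v^k-z^*\|^2-\|w^k-z^*\|^2-\tfrac12\|v^k-w^k\|^2+2\langle\xi^k,w^k-z^*\rangle\\
&\leq\|v^k-z^*\|^2-\|w^k-z^*\|^2+2\langle\xi^k,v^k-z^*\rangle+2\|\xi^k\|^2 .
\end{align*}
This is (\ref{onestep}), so $\sum_kd_k\leq3R^2+2\|\xi\|_*^2$ by Lemma \ref{lem-key}.

Let $\phi_k=F(z^k)-F(z^*)$ for $k\geq1$. Since $t_0=1$, we have $d_0=2\rho t_0^2\phi_1$. For $k\geq1$, the convexity of $F$ and the inequality $t_k^2-t_k\leq t_{k-1}^2$ give $d_k\geq2\rho(t_k^2\phi_{k+1}-t_{k-1}^2\phi_k)$. Therefore
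\[
\sum_{k<n}d_k\geq2\rho t_{n-1}^2\phi_n=\frac{(n+1)^2}{4L}\phi_n .
\]

(ii) For $I=\{s,\dots,r\}$, summation by parts gives
\[
\sum_{k\in I}t_k\bar e^k=t_s\bar e(I)+\sum_{k=s+1}^r(t_k-t_{k-1})\,\bar e(\{k,\dots,r\}).
\]
The coefficients on the right are positive and add up to $t_r\leq(n+1)/2$. By (\ref{batch}), Lemma \ref{lem-norm} applies to $\xi$ with $\delta=(n+1)\sigma b^{-1/q}/(4L)$. Inserting its conclusion in (i) gives (\ref{rate}).
\end{proof}

We can now determine the complexity of (\ref{min}). Let $N_q(\varepsilon)$ be the least $N$ for which some algorithm, making at most $N$ calls to the gradient oracle, guarantees $\E F(\hat x)-\min F\leq\varepsilon$. The guarantee must hold for all problems (\ref{min}) with a minimizer of norm at most $R$, and for all errors that satisfy $(E_q)$. The algorithm knows $g$ and $q,\sigma,L,R,\varepsilon$, and has no other access to $f$.

\begin{theorem}\label{thm-exact}
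Let $H$ be infinite-dimensional, let $1\leq q<\infty$ and $\sigma>0$, and let $m=\sqrt{LR^2/\varepsilon}\geq10$. Then
\[
c_q\Big(m+\Big(\frac{\sigma R}\varepsilon\Big)^qW_q(m)\Big)\leq N_q(\varepsilon)\leq C_q\Big(m+\Big(\frac{\sigma R}\varepsilon\Big)^qW_q(m)\Big).
\]
Algorithm (\ref{FB}) attains the upper bound in every Hilbert space. The lower bound already holds for $g=0$ and errors that satisfy $(E_q)$ surely.
\end{theorem}

\begin{proof}
Take $z^0=0$, a power of two $n$ with $5m\leq n<10m$, and
\[
b=\big\lceil n^{-1}(15\sigma R\Phi(n)/\varepsilon)^q\big\rceil .
\]
The two terms on the right of (\ref{rate}) are at most $\frac{12}{25}\varepsilon$ and $\frac{100}{225}\varepsilon$, so their sum is less than $\varepsilon$. The number of calls is at most $n+(15\sigma R\Phi(n)/\varepsilon)^q$, which gives the upper bound. The lower bound follows from Lemma \ref{lem-hard}, where the expected excess value is at least $\frac34\cdot2\varepsilon>\varepsilon$.
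\end{proof}

\begin{remark}
For $q=2$ the complexity is of order
\[
\sqrt{\frac{LR^2}\varepsilon}+\frac{\sigma^2R^2}{\varepsilon^2}\log^2\frac{LR^2}\varepsilon .
\]
Compared with (\ref{lan}), the squared logarithm is thus the entire gain from unbiasedness. For $q=1$, where the errors have bounded partial sums, the second term is $\sigma L^{1/4}R^{3/2}\varepsilon^{-5/4}$. For fixed $\sigma,L,R$, this corresponds to an optimal rate $N^{-4/5}$.
\end{remark}

\begin{remark}
Batching alone does not give (\ref{rate}). Let $q=2$ and replace (\ref{nest}) by $v^{k+1}=w^k$. Identify $\R^2$ with $\mathbb C$, and take $g=0$ and $f(z)=L|z|^2/(n+1)$. Put $\omega=n^{-1/2}$ and $\zeta=1/(1-\mathrm i\omega)$. Then
\[
z^{k+1}=\frac{\mu^k}{1+\omega^2}-\rho\bar e^k,\qquad(1+\omega^2)\zeta^2=2\zeta-1.
\]
Fix a smooth function $\chi$ that vanishes on $(-\infty,\frac12]$ and has $\chi(1)=1$, and put $\chi_k=\chi(k/n)$. For $D>0$, the sequence $z^k=D\chi_k\zeta^k$ starts at the minimizer. It is the trajectory for the errors given by
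\[
(1+\omega^2)\rho\bar e^k=D\zeta^{k-1}\Big[2\chi_k-\chi_{k-1}-\chi_{k+1}+2(1-\zeta)(\chi_{k+1}-\chi_k)-\frac{3(\zeta\chi_k-\chi_{k-1})}{k+2}\Big].
\]
On $0\leq k<n$, the bracket has supremum and total variation $O(\omega/n)$. A sum of $t$ consecutive factors $\zeta^{k-1}$ is $O(\min\{t,1/\omega\})=O(\sqrt{t/\omega})$. Summation by parts gives $|\bar e(I)|=O(LDn^{-5/4}\sqrt{|I|})$.

Give every call in batch $k$ the error $\bar e^k$. Then $(E_2)$ holds surely for $D=c\sigma n^{5/4}/(L\sqrt b)$, with a small absolute constant $c>0$. Since $|\zeta|^{2n}\geq1/\mathrm e$, the value $f(z^n)$ is at least a constant times $\sigma^2n^{5/2}/(LN)$. Without the relaxations, the factor $\Phi(n)^2=(1+\log_2n)^2$ in (\ref{rate}) must therefore be replaced by one of order at least $\sqrt n$.
\end{remark}

\section{Conclusions}

A slight Krasnoselskii-Mann relaxation at every dyadic time scale lets an iteration benefit from cancellation in its errors. It costs a constant factor in speed and a logarithmic number of stored vectors, and it can be combined with inertial acceleration. Under condition $(E_q)$, in infinite dimension and for small $\varepsilon$, this gives the exact order of complexity of convex minimization with inexact gradients for every $q$. For fixed points of nonexpansive operators it gives the exact order when $q<2$.

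Two questions remain. The first is the exact power of the logarithm for the fixed point residual when $q\geq2$. The second is whether the same bounds can be reached without knowing $q$, $\sigma$ and $R$.

\end{document}
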